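# Exact Adaptive Risk at a Point for Spectral Scales of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider adaptive estimation of the value $f(\mathbf x)$ of a function on $\mathbb R^d$ observed in white Gaussian noise, under the loss $|\cdot|^p$, $p>0$. The Fourier transform of $f$ belongs to an unknown member of a family of weighted $\mathbf L_q$-balls, $2\le q\le\infty$. The weights are arbitrary, and no order, parametrization or geometry is imposed on the family. We assume only that it has *polynomial size*: the number of classes to be estimated with accuracy $r$ grows at most as a power of $r/\psi_0$, where $\psi_0$ is the best accuracy required.

We determine which risks are attainable, with the exact constant. They are described by one inequality for an *entropy modulus*, which measures how large $f(\mathbf x)$ can be under a mixture whose relative entropy with respect to pure noise is prescribed. The inequality is necessary and sufficient up to a factor $1+\delta$ and an additive term of order $\psi_0$.

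The estimator uses a spectral majorant that covers the frequencies located by the posterior distribution while carrying little information about the noise. As applications we find exact constants for anisotropic Sobolev classes with unknown orientation, and for a multiband model in which counting the classes gives the wrong answer.

---

*AMS subject classifications.* Primary 62G05, 62G20; secondary 62C20.
Key words: adaptive estimation, exact constants, spectral majorants, relative entropy.

## 1 Introduction

Let a function $f:\mathbb R^d\to\mathbb R$ be observed according to

$$dV(\mathbf y)=f(\mathbf y)\,d\mathbf y+\varepsilon\,dW(\mathbf y),\qquad \mathbf y\in\mathbb R^d, \tag{1.1}$$

and suppose that $f(\mathbf x)$ is to be estimated under the loss $|\cdot|^p$. Ignorance of the class containing $f$ has a price in this problem; see Lepski [14] and Brown and Low [3].

Lepski and Levit [16] found the exact price for a family that is only partially ordered: anisotropic classes with exponentially decreasing Fourier transforms and unknown orientation. There the variance $\varepsilon^2S$ must be replaced by $\varepsilon^2S\,(p+2(d-1))\log S$. The upper bound counts the competing estimators, and the lower bound exhibits almost as many orthogonal alternatives. The two counts agree because of the geometry of rotated boxes. This paper asks what takes the place of the count when the classes overlap in an arbitrary way.

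Exact pointwise constants are also known for particular Hölder, Sobolev and infinitely smooth scales [12], [15], [17], [25]. Selection rules for partially ordered families [8], [11] and results on sparse models [6] concern rates. For one convex class the risk is governed by the modulus of continuity of Donoho and Liu [7]. Cai and Low [4], [5] and Juditsky and Nemirovski [10] extended this theory to collections of convex classes, but for a union of $N$ classes their general bounds leave a gap of order $\sqrt{\log N}$. To our knowledge, no exact result was available for a general family.

Our answer is as follows. For a family $\mathcal K$ of classes, let $\rho(\mathcal K,\lambda)$ be the supremum of those $y$ for which some prior on the union of the classes satisfies $f(\mathbf x)\ge y$ and produces a mixture whose relative entropy with respect to pure noise is at most $\lambda$. Assign to each class $\alpha$ a desired accuracy $\psi(\alpha)$, and put $\psi_0=\inf\psi>0$. Suppose that the classes are weighted $\mathbf L_q$-balls in the frequency domain, $q\ge2$, and that the number of classes with $\psi(\alpha)\le r$ is polynomial in $r/\psi_0$. Then $\psi$ is attainable if and only if

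$$\rho\big(\{\alpha:\psi(\alpha)\le r\},\ p\log(er/\psi_0)\big)\le r\qquad\text{for all } r\ge\psi_0. \tag{1.2}$$

Both implications hold up to a factor $1+\delta$ and an additive term $C\psi_0$ (Theorems 5.1 and 6.1). As in [16], therefore, the result is exact where $\psi\gg\psi_0$ and gives the right order elsewhere. The constant $C$ does not depend on $\varepsilon$, $d$ or the weights. Continuous families are covered when they have nets of polynomial size.

The main difficulty is that an exact constant requires almost the whole sample both for locating the spectrum and for verifying that nothing visible has been left outside it. A set of frequencies selected from the data is correlated with the noise, and this correlation is as large as the effect to be measured. We enlarge the selected set to a *container* that carries little information about the noise. The part of the signal that remains uncovered is then shown to be nearly invisible, so that the modulus bounds its contribution.

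The use of spectral majorants comes from [16]. The container combines the idea of a short fingerprint [1], [22] with the entropy argument of the pinning lemma [19]. We control selection bias by mutual information as in Russo and Zou [21]. The comparison of a planted set with a posterior draw has a precedent in [20]. The lower bound follows the method of Liu, van Handel and Verdú [18].

Our estimators are randomized and are obtained through the minimax theorem; we make no computational claim. We do not know whether polynomial size is needed for the upper bound. The lower bound does not use it.

Sections 2–4 contain the notation and definitions. The estimator is constructed in Section 5, and its optimality is proved in Section 6. Section 7 evaluates the modulus in two examples.

## 2 The model

**Functional classes and functional scales.** Let $\mu$ be Lebesgue measure on $\mathbb R^d$ divided by $(2\pi)^d$. For an even measurable $\alpha:\mathbb R^d\to[0,\infty]$ and $2\le q\le\infty$, let $\mathcal A_\alpha$ consist of the real continuous $f\in\mathbf L_2$ whose Fourier transform is integrable and satisfies

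$$\|\hat f/\alpha\|_{\mathbf L_q(\mu)}\le1. \tag{2.1}$$

Here $\hat f$ must vanish where $\alpha=0$ and is unrestricted where $\alpha=\infty$. The exponent $q$ is regarded as part of the index $\alpha$. The classes of [16] have $q=\infty$, Sobolev and analytic ellipsoids have $q=2$, and band-limited classes have $\alpha\in\{0,\infty\}$.

A *scale* is any family $\mathcal K$ of indices, and $\mathcal A_{\mathcal K}$ is the union of its classes. The law of (1.1) is denoted by $\mathbf P_f$. For a possibly randomized estimator $T$ put

$$\mathcal R(T,f)=\big(\mathbf E_f|T-f(\mathbf x)|^p\big)^{1/p},\qquad \mathcal R(T,\mathcal A)=\sup_{f\in\mathcal A}\mathcal R(T,f).$$

**The observation process.** By translation we may take $\mathbf x=0$. Let $H$ be the space of real even functions in $\mathbf L_2(\mu)$, with norm $\|\cdot\|$. All sets of frequencies below are symmetric about the origin. The even part of $f$ lies in the same class as $f$ and has Fourier transform $\theta=\operatorname{Re}\hat f$. The even part of (1.1) therefore gives

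$$Y=\theta+\varepsilon Z,\qquad f(0)=L(\theta):=\int\theta\,d\mu,$$

where $Z$ is white noise on $H$. Write $\Theta_\alpha$ for the set of $\theta$ arising from $\mathcal A_\alpha$. This set is convex, and it is *solid*: if $\theta\in\Theta_\alpha$, $\eta\in H$ and $|\eta|\le|\theta|$, then $\eta\in\Theta_\alpha$.

**Relative entropy.** The following facts will be used in finite dimensions. Let $\gamma$ be the standard Gaussian measure. For a random vector $X$ and a random variable $U$ put

$$D(X\mid U)=\mathbf E\,\mathrm{KL}\big(\mathrm{Law}(X\mid U),\gamma\big),\qquad \|X\|_*=(\mathbf E\|X\|^2)^{1/2}.$$

We write $D(X)$ when there is no conditioning. If $U'$ takes at most $N$ values, the chain rule gives

$$D(X\mid U)\le D(X\mid U,U')\le D(X\mid U)+\log N. \tag{2.2}$$

The variational formula for relative entropy gives

$$\mathbf E\,\Phi(X)\le D(X)+\log\int e^\Phi d\gamma. \tag{2.3}$$

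Applying it conditionally to linear functions, we obtain for every vector $v=v(U)$

$$|\mathbf E\langle v,X\rangle|\le\sqrt{2D(X\mid U)}\,\|v\|_*. \tag{2.4}$$

Let $D_\Omega$ denote the same entropy computed conditionally on an event $\Omega$. By (2.2) with $U'=\mathbf 1_\Omega$,

$$D_\Omega(X\mid U)\le\frac{D(X\mid U)+\log2}{\mathbf P(\Omega)}. \tag{2.5}$$

Finally, if under $\mathbf P$ the vector $X$ is standard Gaussian and independent of $U$, then

$$D(X\mid U)\le b\quad\text{under every probability }\mathbf Q\le e^b\mathbf P. \tag{2.6}$$

We also use three classical inequalities. Let $Q_sg(y)=\int g(sy+\sqrt{1-s^2}\,z)\,\gamma(dz)$ for $0<s<1$.

* **Gross [9].** For a smooth $g>0$,
$$\int g\log\frac{g}{\int g\,d\gamma}\,d\gamma\le\frac12\int\frac{\|\nabla g\|^2}{g}\,d\gamma.$$
Consequently $D(sX+\sqrt{1-s^2}\,Z)\le s^2D(X)$ for an independent standard Gaussian $Z$.
* **Talagrand [24].** Every $X$ can be coupled with a standard Gaussian $Z$ so that $\|X-Z\|_*^2\le2D(X)$.
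* **Borell [2].** For $g\ge0$,
$$\int\log Q_sg\,d\gamma\ge\frac1{1-s^2}\log\int g^{1-s^2}d\gamma.$$

## 3 The entropy modulus

All priors in this paper have finite support. For a prior $\Pi$ write $D(\Pi)=\mathrm{KL}\big(\int\mathbf P_f\,\Pi(df),\mathbf P_0\big)$.

**Definition 3.1.** The *entropy modulus* of a scale $\mathcal K$ is

$$\rho(\mathcal K,\lambda)=\sup\Big\{\min_{f\in\operatorname{supp}\Pi}f(\mathbf x):\ \operatorname{supp}\Pi\subset\mathcal A_{\mathcal K},\ D(\Pi)\le\lambda\Big\}.$$

By Gross's inequality, multiplying all signals by $s<1$ multiplies $D(\Pi)$ by at most $s^2$. Hence

$$\rho(\mathcal K,\lambda)\le\rho(\mathcal K,c^2\lambda)\le c\,\rho(\mathcal K,\lambda),\qquad c\ge1. \tag{3.1}$$

**A single class.** For one class, convexity and (2.4) show that point masses suffice. The entropy modulus is then the usual modulus $\sup\{f(\mathbf x):f\in\mathcal A_\alpha,\ \|f\|_2\le\varepsilon\sqrt{2\lambda}\}$. A bound on it confines the class, up to small tails, to a set of frequencies of controlled measure.

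**Lemma 3.1.** *Let $\varepsilon=1$, $\rho(\{\alpha\},\lambda)\le r$ and $m>r^2/\lambda$. There is a set $A$ with $\mu(A)\le m$ such that, for all $\theta\in\Theta_\alpha$,*

$$\int_{A^c}|\theta|\,d\mu\le2r,\qquad\int_{A^c}\theta^2\,d\mu\le\frac{2r^2}m.$$

**Proof.** First,

$$\int\min(|\theta|,\lambda/r)\,d\mu\le r,\qquad\theta\in\Theta_\alpha. \tag{3.2}$$

Otherwise some multiple $\eta\in\Theta_\alpha$ of the integrand has $r<L(\eta)\le2r$, and hence $\|\eta\|^2/2\le\lambda$, contrary to the assumption.

Let $a=\inf\{u\ge0:\mu(\alpha>u)\le m\}$, $A=\{\alpha>a\}$ and $b=r/m$, so that $b<\lambda/r$. For $u<a$ there is a set of measure $m$ on which $\alpha>u$. Its indicator multiplied by $um^{-1/q}$ belongs to $\Theta_\alpha$, so (3.2) gives $um^{-1/q}\le b$. Thus $a\le bm^{1/q}$ and $\mu(A)\le m$.

For $q<\infty$ it follows that $\int_{A^c}|\theta|^q\,d\mu\le mb^q$. The set $A^c\cap\{|\theta|>b\}$ therefore contributes at most $mb=r$ and $mb^2=r^2/m$ to the two integrals. For $q=\infty$ this set is null. By (3.2), the set $\{|\theta|\le b\}$ contributes at most $r$ and $br$. $\square$

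**Counting alternatives.** The next two bounds relate the modulus to the counting argument of [16].

**Proposition 3.1.** *(a) Let $v_k$ be unit vectors in $\mathbf L_2$, $\nu_k\ge0$, and let $w_k>0$ have sum one. If every $f\in\operatorname{supp}\Pi$ satisfies $\langle f,v_k\rangle\ge\varepsilon\nu_k$ for some $k$, then*

$$D(\Pi)\ge\min_k\big(\nu_k^2/2+\log w_k\big).$$

*(b) Let $\Pi$ be uniform on $J$ functions with norms at most $\varepsilon\nu$ and mutual inner products at most $\delta\varepsilon^2\nu^2$, $\delta\ge0$. Then*

$$D(\Pi)\le(\nu^2/2-\log J)_++\delta\nu^2+\nu+2.$$

**Proof.** Take $\varepsilon=1$. For (a), apply (2.3) with $e^{\Phi(y)}=\sum_kw_k\exp(\nu_k\langle v_k,y\rangle-\nu_k^2/2)$.

For (b), write the likelihood ratio as $\Lambda_1+\Lambda_2$, where $\Lambda_1$ is the term of the true signal. Its logarithm is at most $\log(1+\Lambda_1)+\log(1+\Lambda_2)$. The first term has expectation at most $\log2+(\nu^2/2-\log J)_++\nu$. For the second, use Jensen's inequality and $\mathbf E\Lambda_2\le e^{\delta\nu^2}$. $\square$

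With $S^{d-1+o(1)}$ vectors in both parts and $\lambda\sim\frac p2\log S$, the bounds meet at $\nu^2\sim(p+2(d-1))\log S$. This is the constant of [16].

## 4 Adaptive estimation for functional scales

**Normalizations.** Fix $p>0$ and $\psi_0>0$. A *normalization* is a function $\psi:\mathcal K\to[\psi_0,\infty)$. For $r\ge\psi_0$ put

$$\mathcal K(r)=\{\alpha\in\mathcal K:\psi(\alpha)\le r\},\qquad\lambda(r)=p\log(er/\psi_0).$$

The ratio $\lambda(r)/r$ is non-increasing. The role of $\lambda(r)$ is explained by Markov's inequality: an estimator with risk $\psi_0$ at $f=0$ exceeds $r$ there with probability at most $e^{p-\lambda(r)}$.

**Definition 4.1.** The pair $(\mathcal K,\psi)$ has *polynomial size* with exponent $M$ if

$$\#\mathcal K(r)\le e^{M\lambda(r)},\qquad r\ge\psi_0. \tag{4.1}$$

It satisfies the *entropy condition* if

$$\rho(\mathcal K(r),\lambda(r))\le r\qquad\text{whenever }\mathcal K(r)\ne\emptyset. \tag{4.2}$$

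**Aggregated classes.** Suppose that the classes have been pooled into an increasing sequence of scales $\mathcal K_1\subset\mathcal K_2\subset\cdots$ with finite moduli. The smallest values compatible with (4.2) are

$$r_j=\min\{r\ge\psi_0:\rho(\mathcal K_j,\lambda(r))\le r\}. \tag{4.3}$$

The minimum exists because, by (3.1), the function $\rho(\mathcal K_j,\lambda(r))/\sqrt r$ is continuous and non-increasing. Corollary 6.1 identifies the $r_j$ as the exact adaptive risks when the scales have polynomial size.

## 5 Adaptive estimation procedure

**Theorem 5.1.** *For all $p,M,\delta>0$ there is $C=C(p,M,\delta)$ with the following property. If $(\mathcal K,\psi)$ satisfies (4.1) and (4.2), then there is an estimator $T$ such that*

$$\mathcal R(T,\mathcal A_\alpha)\le(1+\delta)\psi(\alpha)+C\psi_0\qquad\text{for all }\alpha\in\mathcal K.$$

**Reduction to a Bayes problem.** We may assume that $\varepsilon=1$, $M\ge2$ and $\delta\le1/20$. It is enough to obtain the factor $(1+7\delta)(1+\delta)$.

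Choose $r_*>\psi_0$ and call the numbers $r_*(1+\delta)^j$, $j\ge0$, *levels*. Round $\psi$ up to the nearest level, leaving $\lambda$ unchanged. This does not alter $\mathcal K(r)$ when $r$ is a level, and the new normalization is at most $(1+\delta)\psi+r_*$. Below, $o(1)$ refers to $r_*/\psi_0\to\infty$ and is uniform in the scale and the prior.

Put

$$\kappa=\frac{\delta}{600M},\qquad s(r)=\frac{2r^2}{\kappa^4\lambda(r)}.$$

The ratio $s(r)/r$ is non-decreasing. By Lemma 3.1 there are sets $A_\alpha$ such that, for $\theta\in\Theta_\alpha$ and $r\ge\psi(\alpha)$,

$$\mu(A_\alpha)\le s(r),\qquad\int_{A_\alpha^c}|\theta|\,d\mu\le2r,\qquad\|\theta\mathbf 1_{A_\alpha^c}\|\le\kappa^2\sqrt{\lambda(r)}. \tag{5.1}$$

We use the minimax theorem in the following form [13]. In a dominated experiment with a compact metric decision space and non-negative lower semicontinuous losses, there is a randomized procedure whose maximal risk equals the supremum of the Bayes risks over finitely supported priors. Take the decision space $[-\infty,\infty]$, and take as parameters the pairs $(\alpha,\theta)$ with $\theta\in\Theta_\alpha$ a simple function. A risk bound for these extends to all $\theta\in\Theta_\alpha$ by solidity and Fatou's lemma.

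It therefore suffices to fix a prior $\Pi$ on such pairs and to construct $T$ with

$$\mathbf E\,\big|(T-L(\theta))/\psi\big|^p\le(1+7\delta)^p, \tag{5.2}$$

provided $r_*/\psi_0$ exceeds a constant depending on $p,M,\delta$. Here $\psi=\psi(\alpha)$. We also write $A=A_\alpha$, and use $\psi'$ and $A'$ for a second index $\alpha'$.

The finitely many signals and sets involved are measurable with respect to a finite partition of a set of finite measure. From now on $H$ denotes the finite-dimensional space of step functions on this partition, and all sets are unions of its cells.

By adding an independent Brownian bridge, we may suppose that the whole path $Y_t=t\theta+W_t$, $0\le t\le1$, is observed, where $W$ is a Brownian motion in $H$. Reserve the increment $Y^\circ=(Y_1-Y_{1-\delta})/\delta$. If a set $B$ is selected from the path up to time $1-\delta$, then

$$\langle\mathbf 1_B,Y^\circ\rangle-L(\theta)=-L(\theta\mathbf 1_{B^c})+\sqrt{\mu(B)/\delta}\;\nu, \tag{5.3}$$

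where $\nu$ is standard normal and independent of $(\alpha,\theta,B)$. The last term will be negligible. Our task is to bound the contribution of the omitted frequencies.

**Two explanations of the same data.** Suppose that two signals explain the same observation, and that the spectrum of the second is hard to predict outside a set $G$. We show that the part of the first signal lying outside the majorant $A'\cup G$ is controlled by the modulus. No bound on the size of the signals is required.

**Proposition 5.1.** *For $0<\kappa\le1/128$ and $B\ge1$ there is $\tau=\tau(\kappa,B)\in(0,\kappa]$ with the following property. Let $\ell,r,s>0$ satisfy $s\ell\le Br^2$. Let $(\alpha,\theta,Z)$, $(\alpha',\theta',Z')$ and a set $G$ be random, all except $Z$ and $Z'$ taking finitely many values. Suppose that $\alpha$ belongs to a scale $\mathcal L$, that $\theta\in\Theta_\alpha$, and that $\theta+Z=\theta'+Z'$. Assume:*

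*(a) each of $\alpha,\alpha'$ takes at most $e^\ell$ values, $\mu(A)\le s$, and $\|\theta\mathbf 1_{A^c}\|,\ \|\theta'\mathbf 1_{A'^c}\|\le\kappa^2\sqrt\ell$;*

*(b) $D(Z\mid\alpha,\theta,G)\le\tau\ell$ and $D(Z'\mid G)\le\lambda\le\ell$;*

*(c) the function $\pi=\mathbf E[\mathbf 1_{A'\setminus G}\mid\alpha,\theta,G,Z]$ satisfies $\|\pi\|_*^2\le\tau s$.*

*If $L(\theta\mathbf 1_{(A'\cup G)^c})\ge y$ almost surely, then*

$$y\le\rho(\mathcal L,\ \lambda+300\kappa\ell+2)+\kappa r.$$

**Proof.** Write $U=(\alpha,\theta,G)$ and $\eta=\theta\mathbf 1_{(A'\cup G)^c}$. On $G$, replace both $Z$ and $Z'$ by the same independent standard Gaussian noise. This preserves (b) and (c), and now

$$Z'-Z=(\theta-\theta')\mathbf 1_{G^c}. \tag{5.4}$$

Let $v$ be a function of $G$ and of at most four further variables, each taking at most $e^\ell$ values. By (b), (2.2) and (2.4),

$$|\mathbf E\langle v,Z'-Z\rangle|\le2\sqrt{10\ell}\,\|v\|_*\le7\sqrt\ell\,\|v\|_*. \tag{5.5}$$

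*Step 1: a candidate prior.* Put $\xi=\mathbf E[\eta\mid\alpha]$. Then $\xi\in\Theta_\alpha$ and $L(\xi)\ge y$. By (5.4), $\eta=(Z'-Z+\theta')\mathbf 1_{(A'\cup G)^c}$. Hence (5.5) and (a) give

$$\|\xi\|_*^2=\mathbf E\langle\xi,\eta\rangle\le8\sqrt\ell\,\|\xi\|_*,\qquad\text{so that}\qquad\|\xi\|_*\le8\sqrt\ell.$$

Among the numbers $\kappa^{-2j}\ell/r$, $1\le j\le\lceil\kappa^{-4}\rceil$, there is therefore one, say $h$, such that

$$\big\|\xi\,\mathbf 1\{h<|\xi|\le h/\kappa^2\}\big\|_*\le8\kappa^2\sqrt\ell. \tag{5.6}$$

Let $\phi=\xi\,\mathbf 1\{|\xi|\le h\}$. Then $\phi\in\Theta_\alpha$ and

$$\mathbf E|L(\xi-\phi)|\le64\ell/h\le64\kappa^2r,\qquad h^2s\le c(\kappa,B)\,\ell. \tag{5.7}$$

Let $\Pi_\phi$ be the law of $\phi$. We shall bound $D(\Pi_\phi)$.

*Step 2: a coupling.* Apply Talagrand's inequality conditionally on $U$. Using $(U,Z)$ and independent randomization, we obtain a standard Gaussian $Z^\circ$, independent of $U$, with $\|Z^\circ-Z\|_*^2\le2\tau\ell$.

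The log-likelihood ratio

$$\Phi(z)=\log\int\exp\big(\langle v,z\rangle-\|v\|^2/2\big)\,\Pi_\phi(dv)$$

is convex, and its gradient is the posterior mean under $\Pi_\phi$. Using further independent randomization, draw $\zeta$ from this posterior at the point $\phi+Z^\circ$. Then $\zeta$ has law $\Pi_\phi$. In particular it takes at most $e^\ell$ values, $|\zeta|\le h$ and $\|\zeta\|_*\le8\sqrt\ell$.

By convexity, (2.3) and (b),

$$D(\Pi_\phi)=\mathbf E\,\Phi(\phi+Z^\circ)\le\mathbf E\,\Phi(Z')+\mathbf E\langle\zeta,\phi+Z^\circ-Z'\rangle\le\lambda+\mathbf E\langle\zeta,\phi+Z^\circ-Z'\rangle. \tag{5.8}$$

Next take a copy of $(Z,\alpha',\theta',Z')$ that has the same conditional law given $U$ and is conditionally independent of everything constructed so far. Denote the corresponding copies of $A'$ and $\eta$ by $A''$ and $\eta''$. Since $Z^\circ$ is independent of $(U,\eta'')$,

$$\mathbf E\langle\zeta,\xi-\eta''\rangle=0. \tag{5.9}$$

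By (5.4),

$$\begin{aligned}\phi+Z^\circ-Z'={}&(Z^\circ-Z)+\theta'\mathbf 1_{(A'\cup G)^c}-(Z'-Z)\mathbf 1_{A'\setminus G}\\&+(\phi-\xi)+(\xi-\eta'')+(\eta''-\eta).\end{aligned} \tag{5.10}$$

*Step 3: the error terms.* Pair each term of (5.10) with $\zeta$ and take expectations. The first two contribute at most $8\sqrt{2\tau}\,\ell$ and $8\kappa^2\ell$.

For the third, note that $\zeta$ and $A'$ are conditionally independent given $(U,Z)$. Thus

$$\|\zeta\mathbf 1_{A'\setminus G}\|_*^2=\mathbf E\langle\zeta^2,\pi\rangle\le h\|\zeta\|_*\|\pi\|_*\le8h\sqrt{\tau s\ell}.$$

By (5.5) and (5.7), the third term contributes at most $c(\kappa,B)\tau^{1/4}\ell$.

For the fourth, use (5.6) where $|\xi|\le h/\kappa^2$ and use $|\zeta|\le h$ elsewhere. This gives

$$|\mathbf E\langle\zeta,\phi-\xi\rangle|\le64\kappa^2\ell+h\cdot\frac{\kappa^2}{h}\|\xi\|_*^2\le128\kappa^2\ell.$$

The fifth term vanishes by (5.9).

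For the last, write

$$\eta''-\eta=\theta\mathbf 1_{A'\setminus(A''\cup G)}-\theta\mathbf 1_{A''\setminus(A'\cup G)}.$$

Let $F=(A\cap A'')\setminus(A'\cup G)$. By (5.4) and (a), the vector $\theta\mathbf 1_{A''\setminus(A'\cup G)}$ differs from $(Z'-Z)\mathbf 1_F$ by at most $2\kappa^2\sqrt\ell$ in norm. Moreover,

$$\|\zeta\mathbf 1_F\|_*^2\le h^2\,\mathbf E\,\mu\big((A\cap A'')\setminus G\big)=h^2\,\mathbf E\langle\mathbf 1_A,\pi\rangle\le h^2s\sqrt\tau.$$

Inequality (5.5) applies, with the four variables $\zeta,\alpha,A',A''$. Hence this vector contributes at most $16\kappa^2\ell+c(\kappa,B)\tau^{1/4}\ell$. The vector $\theta\mathbf 1_{A'\setminus(A''\cup G)}$ is treated in the same way, using the copies of $Z$ and $Z'$.

Adding these bounds in (5.8) and taking $\tau$ small, we obtain

$$D(\Pi_\phi)\le\lambda+170\kappa^2\ell\le\lambda+2\kappa\ell.$$

*Step 4: conclusion.* By (5.7), the event $L(\phi)\ge y-\kappa r$ has probability at least $1-64\kappa\ge1/2$. By (2.5), the prior $\Pi_\phi$ conditioned on this event has entropy at most

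$$(1+128\kappa)(\lambda+2\kappa\ell+\log2)\le\lambda+300\kappa\ell+2.$$

The assertion follows from Definition 3.1. $\square$

**How to cover a spectrum without fitting the noise?** Condition (c) requires $G$ to cover the frequencies that can be predicted from the data. Condition (b) requires $G$ to be nearly independent of the noise. Both can be met if $G$ is allowed to be larger than $A$ by a constant factor.

**Proposition 5.2.** *Let $0<\epsilon<1$, $\ell\ge1/\epsilon$ and $K=\exp(4\epsilon^{-5})$. Suppose that under the prior $\alpha$ takes at most $e^\ell$ values and $\mu(A)\le s$. There are a deterministic $t\in[1-2\delta,1-\delta]$ and a set $G$, computed from $Y_t$ with independent randomization, such that*

$$\mu(G)\le Ks,\qquad D\big(W_t/\sqrt t\mid\alpha,\theta,G\big)\le\frac{4\epsilon\ell}\delta,\qquad\|g\mathbf 1_{G^c}\|_*\le\epsilon\sqrt s,$$

*where $g=\mathbf E[\mathbf 1_A\mid Y_t]$.*

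**Proof.** Let $\mu_i$ be the measure of the $i$-th cell and let $g_i(t,y)=\mathbf P(i\in A\mid Y_t=y)$. The process $g_i(t,Y_t)$ is a martingale with values in $[0,1]$. By Itô's formula its quadratic variation is $\int\|\nabla_yg_i\|^2dt$. Therefore

$$\mathbf E\int_0^1\|\nabla_yg_i(t,Y_t)\|^2\,dt\le\mathbf P(i\in A).$$

We can thus fix $t\in[1-2\delta,1-\delta]$ such that

$$\mathbf E\sum_i\mu_i\|\nabla g_i\|^2\le s/\delta. \tag{5.11}$$

Given $Y_t$, draw $J=\lceil\epsilon\ell\rceil$ independent symbols $X_1,\dots,X_J$. Each equals cell $i$ with probability $\mu_ig_i^2/(2s)$ and is blank otherwise. Since $\sum\mu_ig_i^2\le\sum\mu_ig_i\le s$, a blank has probability at least $1/2$.

The Fisher information of one symbol with respect to $y$ has trace at most

$$\frac2s\sum_i\mu_i\|\nabla g_i\|^2+\frac2{s^2}\Big\|\sum_i\mu_ig_i\nabla g_i\Big\|^2\le\frac4s\sum_i\mu_i\|\nabla g_i\|^2.$$

Fix $(\alpha,\theta)$ and regard the probability of each word $(X_1,\dots,X_J)$ as a function of $W_t/\sqrt t$. Apply Gross's inequality to these functions and sum over the words. Fisher information is additive, so (5.11) gives

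$$D\big(W_t/\sqrt t\mid\alpha,\theta,X_1,\dots,X_J\big)\le2J/\delta\le4\epsilon\ell/\delta. \tag{5.12}$$

By the chain rule for mutual information, there is $j\le J$ with $I(\alpha;X_j\mid X_1,\dots,X_{j-1})\le\ell/J\le1/\epsilon$. Define the container

$$G=\{i:\ \mathbf P(i\in A\mid X_1,\dots,X_{j-1})\ge1/K\}.$$

Markov's inequality gives $\mu(G)\le Ks$, and (5.12) gives the entropy bound.

If $\alpha$ and $X_j$ were conditionally independent given the preceding symbols, the event $X_j\in A\setminus G$ would have conditional probability at most $1/K$. The variational formula for mutual information, applied to $\log K$ times the indicator of this event, yields

$$\log K\cdot\mathbf P(X_j\in A\setminus G)\le1/\epsilon+\log2\le2/\epsilon.$$

The probability on the left equals $(2s)^{-1}\mathbf E\int_{G^c}g^3\,d\mu$. Hence $\mathbf E\int_{G^c}g^3\,d\mu\le\epsilon^4s$. Since $\int g\,d\mu\le s$, the Cauchy–Schwarz inequality gives $\mathbf E\int_{G^c}g^2\,d\mu\le\epsilon^2s$. $\square$

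**Estimation within a band of levels.** The two propositions together handle classes whose required accuracies are comparable.

**Lemma 5.1.** *Fix $u\ge1$. For every level $R$ there is an estimator $T_R$ such that, uniformly in $R$,*

$$\mathbf P\big(R/u\le\psi\le R,\ |T_R-L(\theta)|>(1+5\delta)\psi\big)\le o(1)\,\mathbf P(R/u\le\psi\le R).$$

**Proof.** We may condition the prior on $R/u\le\psi\le R$; if this event is null, take $T_R=0$. Apply Proposition 5.2 with $\ell=M\lambda(R)$, $s=s(R)$ and an $\epsilon$ chosen below. Draw $(\alpha',\theta')$ from the posterior given $Y_t$, with randomization independent of that used for $G$, and set

$$T_R=\langle\mathbf 1_{A'\cup G},Y^\circ\rangle.$$

Define $Z$ and $Z'$ by

$$Y_t/\sqrt t=\sqrt t\,\theta+Z=\sqrt t\,\theta'+Z'. \tag{5.13}$$

Then $(\alpha,\theta,Z,G)$ and $(\alpha',\theta',Z',G)$ have the same law.

Fix $a>0$ and a level $r$ in the band. Suppose that the event

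$$\Omega=\big\{\psi=r,\ L(\theta\mathbf 1_{(A'\cup G)^c})\ge(1+4\delta)r\big\}$$

has probability at least $a$. We apply Proposition 5.1, conditionally on $\Omega$, to the signals $\sqrt t\,\theta$ and $\sqrt t\,\theta'$, with $\mathcal L=\mathcal K(r)$ and $B=2Mu^2/\kappa^4$.

Condition (a) follows from (4.1) and (5.1). By (2.5), both entropies in (b) are at most $(4\epsilon\ell/\delta+\log2)/a$. The function $\pi$ in (c) satisfies $\|\pi\|\le\sqrt s$ and

$$0\le\pi\le\frac{g\mathbf 1_{G^c}}{\mathbf P(\Omega\mid\alpha,\theta,G,Z)}.$$

Consequently

$$\mathbf E\big[\|\pi\|^2\mid\Omega\big]\le a^{-1}\sqrt s\;\mathbf E\|g\mathbf 1_{G^c}\|\le\epsilon s/a.$$

Choose $\epsilon$ small and then $r_*/\psi_0$ large. Then (b) and (c) hold with $\lambda=\tau\ell$, and $301\kappa\ell+2\le\lambda(r)$. Proposition 5.1 and (4.2) give

$$\sqrt{1-2\delta}\,(1+4\delta)r\le(1+\kappa)r,$$

which is false. Hence $\mathbf P(\Omega)<a$. Changing all signs gives the same bound for negative deviations.

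The number of levels in the band depends only on $u$ and $\delta$, and $a$ is arbitrary. Finally, the stochastic term in (5.3) has variance at most $(K+1)s(R)/\delta$, which is $o(1)\psi^2$ for fixed $\epsilon$. $\square$

**Selection of the level.** Put $p'=(1+\delta)p$ and let $\tilde\Pi$ be the prior proportional to $\psi^{-p'}\Pi$. From now on $(\alpha',\theta')$ is drawn from the posterior under $\tilde\Pi$ given $Y_{1-\delta}$. Define $Z,Z'$ by (5.13) with $t=1-\delta$, and put

$$S=\langle\mathbf 1_{A'},Y^\circ\rangle.$$

Let $\tau=\tau(\kappa,2M/\kappa^4)$ and $p_1=(p+p')/2$.

**Lemma 5.2.** *There is $c_1=c_1(p,M,\delta)\ge1$ such that:*

*(a) $\mathbf E(\psi'/\psi)^{p'}=1$;*

*(b) $\mathbf E|(S-L(\theta))/\psi|^{p_1}\le c_1$ and $\mathbf P\big(|S-L(\theta)|>c_1\max(\psi,\psi')\big)=o(1)$;*

*(c) $\mathbf P\big(\psi'\le\tau\psi,\ |S-L(\theta)|>(1+5\delta)\psi\big)=o(1)$.*

**Proof.** Let $\tilde{\mathbf P}$ be the joint law obtained when the true pair is also drawn from $\tilde\Pi$. Under $\tilde{\mathbf P}$ the triples $(\alpha,\theta,Z)$ and $(\alpha',\theta',Z')$ are exchangeable, so $Z'$ is standard Gaussian. We have $d\mathbf P/d\tilde{\mathbf P}=\psi^{p'}\,\mathbf E\psi^{-p'}$. Exchangeability now gives (a). Also,

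$$\mathbf P\le e^{(1+\delta)\lambda(r)}\,\tilde{\mathbf P}\qquad\text{on }\{\psi\le r\}. \tag{5.14}$$

For (b), consider the event $\max(\psi,\psi')=r$. On it, (5.1) and (5.13) give

$$|L(\theta\mathbf 1_{A'^c})|\le4r+(1-\delta)^{-1/2}\,|\langle\mathbf 1_{A\setminus A'},Z'-Z\rangle|.$$

By (4.1), (5.14) and a union bound over pairs of indices, the probability that this event occurs and that the inner product exceeds $2z\sqrt{s(r)\lambda(r)}=2\sqrt2\,zr/\kappa^2$ in absolute value is at most

$$4\exp\big((2M+2-z^2/2)\lambda(r)\big).$$

The values of $\lambda$ at the levels form an arithmetic progression. For $z^2\ge8(M+1)$, the sum of these probabilities over all levels is therefore at most $c\exp(-z^2\lambda(r_*)/4)$.

Together with (5.3), this proves the second part of (b). It also shows that every moment of $|S-L(\theta)|/\max(\psi,\psi')$ is bounded. The first part follows from (a) and Hölder's inequality.

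For (c), let

$$\Omega=\big\{\psi=r,\ \psi'\le\tau r,\ L(\theta\mathbf 1_{A'^c})\ge(1+4\delta)r\big\},$$

and suppose that $\mathbf P(\Omega)>e^{-\tau\lambda(r)}$. Apply Proposition 5.1 conditionally on $\Omega$ to the signals in (5.13), with $G=\emptyset$, $\mathcal L=\mathcal K(r)$, $\ell=M\lambda(r)$ and $s=s(r)$. By (2.6) and (5.14),

$$D_\Omega(Z\mid\alpha,\theta)\le\tau\lambda(r),\qquad D_\Omega(Z')\le(1+2\delta)\lambda(r)\le\ell.$$

Condition (c) of the proposition holds because $\mu(A')\le s(\tau r)\le\tau s$. For large $r_*/\psi_0$, it follows from (3.1) and (4.2) that

$$\sqrt{1-\delta}\,(1+4\delta)r\le\rho\big(\mathcal K(r),(1+3\delta)\lambda(r)\big)+\kappa r\le(1+2\delta)r.$$

This is false, so $\mathbf P(\Omega)\le e^{-\tau\lambda(r)}$. The same holds for negative deviations. The sum over the levels is $o(1)$, and the stochastic term in (5.3) has variance $o(1)\psi^2$ when $\psi'\le\psi$. $\square$

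**Proof of Theorem 5.1.** Put $b=c_1/\tau$. Let $u_1\ge b/\delta$ be a power of $1+\delta$, let $u_2\ge1$, and take the estimators of Lemma 5.1 with $u=u_1u_2$. Define $T$ to be the point of the interval

$$[S-b\psi',\ S+b\psi']$$

nearest to $T_R$, where $R=u_1\psi'$.

Exclude the event $\psi'>u_2\psi$, whose probability is at most $u_2^{-p'}$ by Lemma 5.2(a). Exclude also the events in Lemma 5.2(b), (c), and those in Lemma 5.1 for all $R$. Each level belongs to a bounded number of bands, so these have total probability $o(1)$. Three cases remain.

1. Suppose that $\psi>u_1\psi'$. Then $|S-L(\theta)|\le(1+5\delta)\psi$ and $|T-S|\le\delta\psi$.
2. Suppose that $\psi'/\tau\le\psi\le u_1\psi'$. Then both $S$ and $T_R$ are within $(1+5\delta)\psi$ of $L(\theta)$, and $T$ lies between them.
3. Suppose that $\psi'/u_2\le\psi<\psi'/\tau$. Then $T_R$ is within $(1+5\delta)\psi$ of $L(\theta)$. The interval contains $L(\theta)$, so projecting onto it cannot increase the error.

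We conclude that

$$\mathbf P\big(|T-L(\theta)|>(1+6\delta)\psi\big)\le u_2^{-p'}+o(1).$$

On the other hand, $|T-L(\theta)|\le|S-L(\theta)|+b\psi'$ always. By Lemma 5.2, the moment of order $p_1$ of $|T-L(\theta)|/\psi$ is bounded by a constant independent of $u_2$. Hölder's inequality gives

$$\mathbf E\big|(T-L(\theta))/\psi\big|^p\le(1+6\delta)^p+c\,\big(u_2^{-p'}+o(1)\big)^{1-p/p_1}.$$

Choosing first $u_2$ and then $r_*/\psi_0$ large proves (5.2). $\square$

**Continuous scales.** Only a net of the scale need have polynomial size.

**Corollary 5.1.** *Let $(\mathcal K,\psi)$ satisfy (4.2), and let a subscale $\mathcal K'$ satisfy (4.1). Suppose that for every $\alpha\in\mathcal K$ and $f\in\mathcal A_\alpha$ there are $\alpha'\in\mathcal K'$ and $f'\in\mathcal A_{\alpha'}$ with*

$$\psi(\alpha')\le(1+\delta)\psi(\alpha),\qquad|f(\mathbf x)-f'(\mathbf x)|\le\delta\psi(\alpha),\qquad\|f-f'\|_2\le\delta\varepsilon.$$

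*Then some estimator satisfies $\mathcal R(T,\mathcal A_\alpha)\le(1+\delta')\psi(\alpha)+C(p,M,\delta)\psi_0$ for all $\alpha\in\mathcal K$, where $\delta'=\delta'(p,\delta)\to0$ as $\delta\to0$.*

**Proof.** By (3.1), Theorem 5.1 applies to $\mathcal K'$ with $p$, $\psi$ and $\psi_0$ all multiplied by $1+\delta$. For any statistic $X$, Hölder's inequality and the Gaussian likelihood ratio give

$$\mathbf E_f|X|^p\le e^{\delta/2}\big(\mathbf E_{f'}|X|^{(1+\delta)p}\big)^{1/(1+\delta)}.$$

Take $X=T-f'(\mathbf x)$. $\square$

## 6 Adaptive optimality

The entropy condition is necessary for scales of any size. It is already forced by the behaviour of the estimator at the zero function.

**Theorem 6.1.** *For $p,\delta>0$ and $c\ge1$ there is $C=C(p,\delta,c)$ with the following property. Let $\mathcal L$ be any scale and $r\ge\psi_0$. If an estimator satisfies $\mathcal R(T,0)\le c\psi_0$ and $\mathcal R(T,\mathcal A_{\mathcal L})\le r$, then*

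$$\rho(\mathcal L,\lambda(r))\le(1+\delta)r+C\psi_0.$$

Every class contains zero. Hence, if $\psi_0=\inf\psi$ and $\mathcal R(T,\mathcal A_\alpha)\le\psi(\alpha)$ for all $\alpha$, the theorem applies to each $\mathcal L=\mathcal K(r)$. This is the necessity in (1.2).

**Proof.** Take $\varepsilon=1$. Let $\Pi$ be a prior on $\mathcal A_{\mathcal L}$ with $D(\Pi)\le\lambda(r)$ and $f(\mathbf x)\ge y$ on its support. Fix $0<a<1$ and put $s=\sqrt{1-a}$.

For signals in the span of $\operatorname{supp}\Pi$, the projection of the observation onto this span is sufficient. Let $h$ be the conditional probability of $|T|\ge u$ given the projection, where $u>0$ will be chosen below. Then

$$\int Q_sh\,d\gamma=\mathbf P_0(|T|\ge u)\le(c\psi_0/u)^p.$$

Suppose that $\mathbf P_{s^2f}(|T|\ge u)>a$ for every $f\in\operatorname{supp}\Pi$. Since $0\le h\le1$, Borell's inequality applied to $h(s^2f+\cdot)$ gives

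$$\mathbf E\log Q_sh(sf+Z)\ge a^{-1}\log a.$$

The prior obtained by multiplying all signals by $s$ has entropy at most $s^2\lambda(r)$. Thus (2.3), with $\Phi=\log Q_sh$, yields

$$(1-a)\lambda(r)\ge a^{-1}\log a+p\log\frac u{c\psi_0}.$$

This is false for $u=c'\psi_0(r/\psi_0)^{1-a}$ with a large enough $c'=c'(p,a,c)$.

For this $u$, some $f\in\operatorname{supp}\Pi$ therefore satisfies $\mathbf P_{s^2f}(|T|<u)\ge1-a$. Since $s^2f\in\mathcal A_{\mathcal L}$,

$$r\ge(1-a)^{1/p}\big((1-a)y-u\big).$$

Finally, $u\le ar+c''(p,a,c)\psi_0$. Choose $a$ small and take the supremum over $y$. $\square$

We obtain a counterpart of Theorems 5.1 and 6.1 of [16] in which no ampleness assumption is needed.

**Corollary 6.1.** *Let $\mathcal K_j$ and $r_j$ be as in (4.3), with $\#\mathcal K_j\le e^{M\lambda(r_j)}$, and let $0<\delta<1$.*

*(a) There is an estimator with $\mathcal R(T,0)\le C\psi_0$ and*

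$$\mathcal R(T,\mathcal A_{\mathcal K_j})\le(1+\delta)r_j+C\psi_0\qquad\text{for all }j,$$

*where $C=C(p,M,\delta)$.*

*(b) Every estimator with $\mathcal R(T,0)\le c\psi_0$ satisfies $\mathcal R(T,\mathcal A_{\mathcal K_j})\ge(1-\delta)r_j$ whenever $r_j\ge C'(p,\delta,c)\psi_0$.*

**Proof.** For (a), put $\psi(\alpha)=\min\{r_j:\alpha\in\mathcal K_j\}$, adjoin the class $\{0\}$ with normalization $\psi_0$, and apply Theorem 5.1.

For (b), let $r=(1-\delta)r_j\ge\psi_0$. At $r_j$ equality holds in (4.3), so the monotonicity noted there gives

$$\rho(\mathcal K_j,\lambda(r))\ge\sqrt{rr_j}\ge(1+\delta/2)r.$$

Apply Theorem 6.1 with $\delta/4$ in place of $\delta$. $\square$

## 7 Two exact constants

**Sobolev classes with unknown orientation.** An unknown orientation is known to cost a logarithmic factor for anisotropic classes of finite smoothness; see Serdyukova [23] for a lower bound in regression. We now find the exact adaptive constant for Sobolev classes.

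For $\beta\in(0,\infty)^d$ put

$$a(\mathbf t)^2=\sum_j|t_j|^{2\beta_j},\qquad\sigma=\sum_j\frac1{\beta_j},\qquad\Delta=\sum_{i<j}\Big|\frac1{\beta_i}-\frac1{\beta_j}\Big|,$$

and assume that $\sigma<2$. Let $\mathcal W_\beta$ be the union, over all orthogonal matrices $O$, of the classes

$$\int\big(1+a(O\mathbf t)^2\big)|\hat f(\mathbf t)|^2\,d\mu\le1.$$

Define

$$c_\beta=\sup\{L(g):\|g\|\le1,\ \|ag\|\le1\}=\inf_w\big(\|w\|+\|(1-w)/a\|\big).$$

The equality is the usual duality for the intersection of two Hilbert balls. Finally, put

$$\psi_\beta=c_\beta\Big(\varepsilon^2\,(p\sigma+2\Delta)\log\frac1\varepsilon\Big)^{(2-\sigma)/4}.$$

**Theorem 7.1.** *For any finite set of vectors $\beta$ with $\sigma<2$, there are estimators $T_\varepsilon$ such that, as $\varepsilon\to0$,*

$$\mathcal R(T_\varepsilon,0)\le\varepsilon,\qquad\mathcal R(T_\varepsilon,\mathcal W_\beta)\le(1+o(1))\psi_\beta$$

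*for every $\beta$ in the set. Any estimators with $\mathcal R(T_\varepsilon,0)=O(\varepsilon)$ satisfy $\mathcal R(T_\varepsilon,\mathcal W_\beta)\ge(1-o(1))\psi_\beta$.*

**Proof.** Put $\nu^2=(p\sigma+2\Delta)\log(1/\varepsilon)$, $u=\varepsilon\nu$ and $\Gamma=\operatorname{diag}(u^{-1/\beta_j})$. Then $\psi_\beta=c_\beta u^{1-\sigma/2}$. If $\psi_0=\varepsilon^{1+o(1)}$, then

$$\nu^2/2\sim\lambda(\psi_\beta)+\Delta\log(1/u). \tag{7.1}$$

The entries of $\Gamma^{-1}O\Gamma$ are $O_{ij}u^{1/\beta_i-1/\beta_j}$. The entries $O_{ij}$ with $\beta_i>\beta_j$ are transversal coordinates near the compact subgroup on which they all vanish. It follows that, for fixed $c>0$, the set $\{\|\Gamma^{-1}O\Gamma-I\|\le c\}$ has Haar measure at least $c'u^\Delta$, and the set $\{\|\Gamma^{-1}O\Gamma\|\le c\}$ has Haar measure at most $c''u^\Delta$.

*Upper bound.* Fix $\delta>0$. Choose a nearly optimal $w$ in the definition of $c_\beta$ that is even, continuous, compactly supported and equal to one near zero. The norm $\|(1-w(B\,\cdot))/a\|$ is then continuous at $B=I$.

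By the first measure bound and a maximal packing argument, there are $N_\beta=O(u^{-\Delta})$ rotations $O_k$ such that every $O$ has $\Gamma^{-1}O_kO^{-1}\Gamma$ as close to $I$ as required for some $k$. The multipliers $w_k=w(\Gamma^{-1}O_k\,\cdot)$ have norm $u^{-\sigma/2}\|w\|$. By the Cauchy–Schwarz inequality, each $\theta$ arising from $\mathcal W_\beta$ has an index $k$ with

$$L(\theta)\le\langle w_k,\theta\rangle+(1+\delta)\psi_\beta-u\|w_k\|.$$

Here $u\|w_k\|\le(1+\delta)\psi_\beta$. Thus, for $r\ge\psi_\beta$,

$$L(\theta)\ge(1+\delta)^2r\quad\Longrightarrow\quad\langle w_k,\theta\rangle/\|w_k\|\ge(1+\delta)(r/\psi_\beta)\,\varepsilon\nu.$$

Apply Proposition 3.1(a), giving equal total weight to each $\beta$ with $\psi_\beta\le r$. By (7.1) and the monotonicity of $\lambda(r)/r$, any prior on these classes with $L(\theta)\ge(1+\delta)^2r$ has $D(\Pi)>\lambda(r)$ when $\varepsilon$ is small. Hence the normalization $(1+\delta)^3\psi_\beta$ satisfies (4.2), by (3.1).

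Take $\psi_0=\varepsilon/\log(1/\varepsilon)$ and adjoin the class $\{0\}$ with this normalization. For a large constant $c$, a net of rotations with mesh $\varepsilon^c$ satisfies the assumptions of Corollary 5.1. Indeed, $f'$ can be obtained by restricting $\hat f$ to a ball whose radius is a large power of $1/\varepsilon$ and multiplying by $1-\varepsilon^2$. The resulting risk at zero is $o(\varepsilon)$. Letting $\delta\to0$ slowly proves the upper bound.

*Lower bound.* Choose an even, bounded, compactly supported $g$ with $\|g\|,\|ag\|<1$ and $L(g)\ge(1-\delta)c_\beta$. For small $\varepsilon$ the functions

$$\theta_O=u^{1+\sigma/2}g(\Gamma^{-1}O\,\cdot)$$

arise from $\mathcal W_\beta$, have norm at most $u$, and satisfy $L(\theta_O)\ge(1-\delta)\psi_\beta$.

As $\|B\|\to\infty$ with $|\det B|=1$, we have $\langle g,g(B\,\cdot)\rangle\to0$. By the second measure bound, greedy selection gives at least $cu^{-\Delta}$ of the functions $\theta_O$ with mutual inner products at most $\delta u^2$. By Proposition 3.1(b) and (7.1), the uniform prior on them has entropy at most $(1+O(\delta))\lambda(\psi_\beta)$.

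Now use (3.1) and Theorem 6.1 with $\psi_0=\varepsilon$, and let $\delta\to0$. $\square$

**A scale for which counting fails.** Divide a set of frequencies into $n$ bands of measure $v$. Let $\mathcal K$ consist of the $\binom nk$ classes of functions band-limited to some $k$ of these bands, where $0<k<n$. Put $\varkappa=k/n$ and

$$\mathcal J(m)=\mathrm{KL}\big((1-\varkappa)\mathcal N(0,1)+\varkappa\,\mathcal N(m,1),\ \mathcal N(0,1)\big).$$

**Proposition 7.1.** *For every $m>0$,*

$$\rho\big(\mathcal K,n\mathcal J(m)\big)\le\varepsilon km\sqrt v\le\rho\big(\mathcal K,n\mathcal J(m)+\log(n+1)\big).$$

**Proof.** Let $Y_i$ be the observation summed over the $i$-th band and normalized to unit variance. The function $\Phi(y)=\log(1-\varkappa+\varkappa e^{my-m^2/2})$ is convex and strictly increasing.

If $f(\mathbf x)>\varepsilon km\sqrt v$, the means of the $Y_i$ on the $k$ occupied bands have average greater than $m$. Jensen's inequality gives $\mathbf E_f\sum_i\Phi(Y_i)>n\mathcal J(m)$. The first bound now follows from (2.3).

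For the second, choose $k$ bands uniformly at random and take $\theta=\varepsilon m/\sqrt v$ on them. A binomial variable with parameters $n$ and $\varkappa$ equals $k$ with probability at least $1/(n+1)$. The likelihood ratio of this mixture is therefore at most $(n+1)\exp\sum_i\Phi(Y_i)$. Take logarithms and expectations. $\square$

Suppose that $\varkappa$ is fixed and $n\to\infty$. Let the accuracy $\psi_0$ required at zero satisfy

$$\frac pn\log\frac{\varepsilon k\sqrt v}{\psi_0}\longrightarrow\mathcal J(m)\qquad\text{for some }m>0.$$

By Proposition 7.1, (3.1) and Corollary 6.1, the exact adaptive risk is asymptotic to $\varepsilon km\sqrt v$.

Counting the classes, as in Proposition 3.1(a), would replace $\mathcal J(m)$ by $\varkappa m^2/2$ minus the entropy of a Bernoulli$(\varkappa)$ variable. In fact $\mathcal J(m)$ equals $\varkappa m^2/2$ minus the mutual information between that variable and its noisy observation. The mutual information is strictly smaller than the entropy, so counting overstates the risk here by a constant factor.
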